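\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\uM}{\underline{M}}
\newcommand{\uv}{\underline{v}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Direct Proof of the Gittins Index Theorem\\ under Arm Switch Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bao, Cai and Wu that Gittins index policies are optimal for bandit processes in which each arm may be left only on a closed random set of times. The theorem includes the index theorems in discrete and in continuous time. The main step is the identity between the reward of an arm and the lower envelope of its index, which is usually obtained by solving a family of optimal stopping problems and differentiating their values. Here it is deduced directly from the definition of the index as a maximal reward rate. One inequality follows by prolonging a profitable stopping time as far as possible, and the other by cutting time where the index passes the levels of a grid. No optimal stopping problem is solved, and neither path regularity of the index nor quasi-left-continuity of the filtrations is needed.
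\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) process, a controller divides time among $d$ independent arms, each of which evolves and pays rewards only while it is operated. The aim is to maximize the expected discounted reward. The index theorem says that one number can be attached to each arm, using information on that arm alone, so that it is optimal to operate an arm whose number is largest.

In \textit{discrete time} the theorem is due to Gittins and Jones (1974); see also Gittins (1979). Whittle (1980) proved it by adding a retirement option, and Varaiya et al.\ (1985) and Mandelbaum (1986) treated non-Markovian arms. Weber (1992) found a particularly transparent argument. If each arm is charged the running minimum of its index, then no policy earns more than it pays on average, while an index policy breaks even and pays the largest possible discounted charge.

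In \textit{continuous time}, after the work of Karatzas (1984) and Mandelbaum (1987), general proofs were given by El Karoui and Karatzas (1994, 1997), using optimal stopping, and by Kaspi and Mandelbaum (1998), using excursion theory. The shortest proof that we know is by Bank and K\"uchler (2007), who also characterize and construct optimal policies. Its main tool is a representation of the reward of an arm by running minima of its index. This representation is a substantial result in itself. In El Karoui and Karatzas (1994), Bank and El Karoui (2004) and Bank and Besslich (2018), it is obtained by solving a stopping problem for every value of a parameter and analyzing how the solutions depend on that parameter.

Bao, Cai and Wu (2018) joined the two settings by allowing each arm to be left only on a prescribed closed random set of times. Their Theorem 4.1 states that all index policies of this model are optimal and gives the optimal value. Their proof takes the same route to the representation. It imports the restricted optimal stopping theory of Bao, Wu and Zhou (2017), shows that the optimal stopping times are right-continuous in the retirement reward, and differentiates the value. This is done with an additional random discount factor, which produces a further family of indices to be compared with the original one.

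The present paper reproves that theorem in full. Its contribution consists of two points.
\begin{enumerate}[(1)]
\item The representation theory is replaced by Lemmas \ref{lem:lower} and \ref{lem:upper}, each a short argument from the ratio that defines the index. There are no optimal stopping times, derivatives in a parameter or auxiliary indices, and the restrictions on switches cause no extra work.
\item An index policy is required to operate an arm exclusively only on the \emph{open} excursion intervals of its index. One must therefore show that it does not leave an arm waiting just after the index has jumped up from its minimum. Lemma \ref{lem:even} settles this point, which is not discussed separately by Bao, Cai and Wu.
\end{enumerate}
The remaining ideas are not new. The overall plan is Weber's, and the comparison with a deteriorating bandit goes back to Mandelbaum (1986, 1987). The partial integration in Lemma \ref{lem:policy} is a form of the arguments in El Karoui and Karatzas (1997), Kaspi and Mandelbaum (1998) and Bank and K\"uchler (2007). The proof of Lemma \ref{lem:lower} combines the forwards induction of Gittins (1979) with the exhaustion method of measure theory.

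Section \ref{sec:model} specifies the model. Section \ref{sec:single} lists the textbook facts to be used and studies a single arm. The index theorem is proved in Section \ref{sec:opt}, and Section \ref{sec:concl} concludes.

\section{Model Specification}\label{sec:model}

A restricted multi-armed bandit (RMAB) process is given on a complete probability space by a discount rate $\beta>0$ and the following data for $k=1,\dots,d$.

\begin{enumerate}
\item \textbf{Filtrations.} The filtrations $\cF^k=(\cF^k_u)_{u\ge0}$ satisfy the usual conditions and are mutually independent.

\item \textbf{Rewards.} The reward rate $X^k\ge0$ is $\cF^k$-progressive, with $\E\int_0^\infty e^{-\beta u}X^k_u\,du<\infty$.

\item \textbf{Restrictions.} The feasible time set $\cM^k\subset[0,\infty]$ is a closed random set containing $0$ and $\infty$. It is adapted, in the sense that its indicator is $\cF^k$-progressive. An $\cF^k$-stopping time is \emph{feasible} if it lies in $\cM^k$ almost surely.

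\item \textbf{Policies.} A policy is a process $T=(T^1,\dots,T^d)$, where $T^k(t)$ is the time given to arm $k$ by calendar time $t$, such that
\begin{enumerate}[(1)]
\item each $T^k$ is nondecreasing and starts at $0$;
\item $T^1(t)+\dots+T^d(t)=t$;
\item $\{T(t)\le s\}\in\cF^1_{s_1}\vee\dots\vee\cF^d_{s_d}$ for all $t\ge0$ and $s\in\mathbb{R}_+^d$;
\item $T^k$ has right derivative $1$ at every $t$ with $T^k(t)\notin\cM^k$.
\end{enumerate}

\item \textbf{Objective.} The quantity to be maximized over all policies is
\[
v(T)=\sum_{k=1}^d\E\int_0^\infty e^{-\beta t}X^k_{T^k(t)}\,dT^k(t).
\]
\end{enumerate}

Three remarks complete the description.
\begin{enumerate}[(a)]
\item Bao, Cai and Wu (2018) assume in addition that each $\cF^k$ is quasi-left-continuous and that $\cF^k_0$ is trivial. Neither assumption is used below.

\item The last feasible time $\ell^k_u=\max(\cM^k\cap[0,u])$ is adapted, nondecreasing and right-continuous. Hence $\cM^k\cap\mathbb{R}_+=\{u:\ell^k_u=u\}$ is optional.

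\item Let $S^k(t)=t-T^k(t)=\sum_{j\ne k}T^j(t)$ be the time that arm $k$ has waited. Both $T^k$ and $S^k$ are nondecreasing and $1$-Lipschitz. Since $\{t:T^k(t)\notin\cM^k\}$ is open, condition (4) gives
\begin{equation}\label{eq:wait}
T^k(t)\notin\cM^k\quad\Longrightarrow\quad S^k\text{ is constant in a neighborhood of }t.
\end{equation}
\end{enumerate}

\section{Gittins Index of a Single Arm}\label{sec:single}

\subsection{Facts from the general theory of processes}

The following facts hold under the usual conditions; see Dellacherie and Meyer (1978, Chapters III and IV; 1982, Chapter VI). Martingales are always taken right-continuous with left limits.

\begin{description}
\item[Debut.] The first entrance time of a progressive set is a stopping time. The projection on $\Omega$ of a jointly measurable set is measurable.

\item[Section.] Let $B\subset\mathbb{R}_+\times\Omega$ be optional and $\delta>0$. There is a stopping time $\rho$ with $\rho(\omega)\in B(\omega)$ on $\{\rho<\infty\}$ and $P(B(\omega)\neq\emptyset,\ \rho=\infty)\le\delta$.

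\item[Stopping.] Let $N_u=\E[\xi\mid\cF_u]$ with $\xi$ integrable. Then $N_\tau=\E[\xi\mid\cF_\tau]$ for every stopping time $\tau$. If $\tau$ is predictable, then $\E[N_\tau-N_{\tau-}\mid\cF_{\tau-}]=0$ on $\{0<\tau<\infty\}$.
\end{description}

\subsection{The index and its lower envelope}

In this subsection the arm is fixed and its superscript is dropped.

\begin{definition}\label{def:index}
On $\cM\cap\mathbb{R}_+$, the \emph{Gittins index} is the optional $[0,\infty]$-valued process $M$ such that, for every feasible $\eta$,
\begin{equation}\label{eq:index}
M_\eta=\esssup_{\tau}
\frac{\E\left[\int_\eta^\tau e^{-\beta u}X_u\,du\mid\cF_\eta\right]}
{\E\left[\int_\eta^\tau \beta e^{-\beta u}\,du\mid\cF_\eta\right]}
\qquad\text{on }\{\eta<\infty\},
\end{equation}
where $\tau\ge\eta$ is feasible and $\tau>\eta$ on $\{\eta<\infty\}$. Outside $\cM$ the index is frozen: $M_u=M_{\ell_u}$. Its \emph{lower envelope} and its \emph{set of lows} are
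\[
\uM_u=\inf_{s\le u}M_s=\inf_{s\in\cM\cap[0,u]}M_s,
\qquad
\cL=\{u\in\cM\cap\mathbb{R}_+:M_u=\uM_u\}.
\]
\end{definition}

The infimum of $M$ over $\cM\cap[0,u)$ is left-continuous in $u$, and it is adapted by the debut theorem. Thus $\uM$ and $\cL$ are optional. Note that $0\in\cL$.

\begin{remark}
The statement of the index theorem presupposes that the variables \eqref{eq:index} come from a process. The optional version is unique by the section theorem, and we recall the usual reason why it exists. By Mertens (1972), for every nonnegative optional process $U$ on $[0,\infty]$ dominated by an integrable variable, there is an optional $Z$ with $Z_\eta=\esssup_{\tau\ge\eta}\E[U_\tau\mid\cF_\eta]$ at all stopping times $\eta$. Let $Z^m$ correspond to $U=G^mI_{\cM}$, where $G^m_u=\int_0^ue^{-\beta s}X_s\,ds+me^{-\beta u}$. Only feasible $\tau$ matter, because an infeasible value can be replaced by $\infty$. So at a feasible $\eta$ we have $Z^m_\eta>G^m_\eta$ exactly when the right side of \eqref{eq:index} exceeds $m$. We may therefore take $M_u=\sup\{m\in\mathbb{Q}_+:Z^m_u>G^m_u\}$ on $\cM$, with $\sup\emptyset=0$. This construction plays no further role.
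\end{remark}

We use \eqref{eq:index} only through the two halves of the definition of a supremum.
\begin{enumerate}[(A)]
\item If $\eta\le\tau$ are feasible and $m$ is a constant with $M_\eta\le m$ on $\{\eta<\infty\}$, then
\[
\E\int_\eta^\tau e^{-\beta u}(X_u-\beta m)\,du\le0.
\]
\item If $\eta$ is feasible, $P(\eta<\infty)>0$, and $c$ is bounded and $\cF_\eta$-measurable with $c<M_\eta$ on $\{\eta<\infty\}$, then there is a feasible $\tau\ge\eta$ with $P(\tau>\eta)>0$ and
\[
\E\int_\eta^\tau e^{-\beta u}(X_u-\beta c)\,du\ge0.
\]
\end{enumerate}
For (A), replace $\tau$ by $\infty$ on $\{\tau=\eta\}$, apply \eqref{eq:index}, and integrate over the original event $\{\tau>\eta\}\in\cF_\eta$. For (B), take a stopping time whose ratio in \eqref{eq:index} exceeds $c$ with positive probability, and replace it by $\eta$ outside that $\cF_\eta$-event.

The first lemma says that an arm charged at rate $\beta\uM$ is worth continuing forever from any feasible time.

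\begin{lemma}\label{lem:lower}
For every feasible $\eta$,
\begin{equation}\label{eq:lower}
\E\int_\eta^\infty e^{-\beta u}X_u\,du\ \ge\ \E\int_\eta^\infty\beta e^{-\beta u}\uM_u\,du.
\end{equation}
In particular, almost surely $\uM_u<\infty$ for all $u>0$.
\end{lemma}

\begin{proof}
Fix $n\ge1$. The process $c_u=(\uM_u\wedge n)-1/n$ is bounded, optional, nonincreasing and strictly below $M$. Let $\cA$ be the set of feasible $\tau\ge\eta$ such that
\[
\E\int_\eta^\tau e^{-\beta u}(X_u-\beta c_u)\,du\ge0.
\]
This set contains $\eta$. It is closed under nondecreasing limits, by dominated convergence and because $\cM$ is closed. Hence it has a maximal element $\tau$. Indeed, start from $\tau_0=\eta$, choose $\tau_i$ to minimize $\E e^{-\rho}$ within $1/i$ among all $\rho\in\cA$ with $\rho\ge\tau_{i-1}$, and put $\tau=\lim_i\tau_i$. Every $\rho\in\cA$ with $\rho\ge\tau$ then has $\E e^{-\rho}\ge\E e^{-\tau}$, so that $\rho=\tau$ almost surely.

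If $P(\tau<\infty)>0$, then (B) gives a feasible $\rho\ge\tau$ with $P(\rho>\tau)>0$ and
\[
\E\int_\tau^\rho e^{-\beta u}(X_u-\beta c_u)\,du\ \ge\ \E\int_\tau^\rho e^{-\beta u}(X_u-\beta c_\tau)\,du\ \ge\ 0.
\]
Thus $\rho\in\cA$, contrary to maximality. Therefore $\infty\in\cA$, and \eqref{eq:lower} follows by monotone convergence as $n\to\infty$. For the last assertion, take $\eta=0$ and recall that $\uM$ is nonincreasing.
\end{proof}

The second lemma says that, from a low, the arm only breaks even.

\begin{lemma}\label{lem:upper}
If $\eta$ is a stopping time with $\eta\in\cL$ on $\{\eta<\infty\}$, then equality holds in \eqref{eq:lower}.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and define, for $n\ge0$,
\[
B_n=\{u\in\cM\cap[\eta,\infty):M_u<n\varepsilon\},\qquad \sigma_n=\inf B_n.
\]
The $\sigma_n$ are feasible, and $\sigma_0=\infty$. Since $\eta$ is a low, $\uM_u$ is the infimum of $M$ over $\cM\cap[\eta,u]$ for $u\ge\eta$. Hence $\uM\ge n\varepsilon$ on $[\eta,\sigma_n)$. As $\uM$ is finite on $(0,\infty)$, it follows that $\sigma_n\downarrow\eta$.

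Fix $n\ge1$. The section theorem, applied to $B_n\cap[\sigma_n,\sigma_n+1/i]$ with $\delta=2^{-i}$, gives feasible times $\rho_i$ such that $M_{\rho_i}<n\varepsilon$ on $\{\rho_i<\infty\}$ and $\rho_i\to\sigma_n$ almost surely. Apply (A) to $\rho_i\le\rho_i\vee\sigma_{n-1}$ and let $i\to\infty$. By dominated convergence,
\[
\E\int_{\sigma_n}^{\sigma_{n-1}}e^{-\beta u}X_u\,du
\ \le\ \E\int_{\sigma_n}^{\sigma_{n-1}}\beta e^{-\beta u}\,n\varepsilon\,du
\ \le\ \E\int_{\sigma_n}^{\sigma_{n-1}}\beta e^{-\beta u}(\uM_u+\varepsilon)\,du.
\]
Summing over $n$ shows that the left side of \eqref{eq:lower} exceeds the right side by at most $\varepsilon$.
\end{proof}

To put the two lemmas in pathwise form, define
\[
Y_u=\int_u^\infty e^{-\beta s}(X_s-\beta\uM_s)\,ds,\qquad
N_u=\E[Y_0\mid\cF_u],\qquad
R_u=N_u-(Y_0-Y_u).
\]
By Lemma \ref{lem:lower}, $\sup_u|Y_u|$ is integrable. The process $Y_0-Y$ is continuous and adapted. So $R$ is adapted and right-continuous with left limits, and $R_\eta=\E[Y_\eta\mid\cF_\eta]$ on $\{\eta<\infty\}$ for every stopping time $\eta$. We call $R$ the \emph{surplus}, since it is the expected future reward net of charges. Almost surely,
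\begin{equation}\label{eq:R}
R\ge0\ \text{ on }\cM\cap\mathbb{R}_+\qquad\text{and}\qquad R=0\ \text{ on }\cL.
\end{equation}
Otherwise the section theorem, applied to $\cM\cap\{R<0\}$ or to $\cL\cap\{R>0\}$, would give a stopping time $\eta$ for which the sign of $\E Y_\eta=\E[R_\eta;\eta<\infty]$ contradicts Lemma \ref{lem:lower} or Lemma \ref{lem:upper}.

\subsection{A single arm under a policy}\label{sec:clock}

Fix a policy $T$ and an arm $k$, and write $W^k_t=R^k_{T^k(t)}$ for the surplus at calendar time $t$. We reveal the other arms in advance by setting
\[
\cG^k_u=\bigcap_{s>u}\Big(\cF^k_s\vee\bigvee_{j\ne k}\cF^j_\infty\Big).
\]
By independence and right-continuity, $N^k_u=\E[Y^k_0\mid\cG^k_u]$. Condition (3) gives $\{T(t)\le s\}\cap\{T^k(t)\le u\}\in\cG^k_u$ for all $s$ and $u$. Thus $T^k(t)$ is a $\cG^k$-stopping time, and $T$ is adapted to the filtration
\[
\cH^k_t=\cG^k_{T^k(t)}.
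\]
This filtration satisfies the usual conditions, and $\cH^k_0\supset\cF^j_\infty$ for $j\ne k$. The stopping theorem gives $N^k_{T^k(t)}=\E[Y^k_0\mid\cH^k_t]$. Consequently $W^k$ is the sum of a uniformly integrable $\cH^k$-martingale and a continuous adapted process, and
\begin{equation}\label{eq:W}
W^k_t=\E\big[Y^k_{T^k(t)}\mid\cH^k_t\big].
\end{equation}

The next lemma shows that rewards fall short of charges by exactly the interest lost on the surplus while the arm waits.

\begin{lemma}\label{lem:policy}
For every policy $T$ and every arm $k$,
\begin{equation}\label{eq:policy}
\E\int_0^\infty e^{-\beta t}\big(X^k_{T^k(t)}-\beta\uM^k_{T^k(t)}\big)\,dT^k(t)
=-\E\int_0^\infty\beta e^{-\beta S^k(t)}W^k_t\,dS^k(t)\ \le\ 0.
\end{equation}
\end{lemma}

\begin{proof}
Since $t=S^k(t)+T^k(t)$, the integral on the left equals
\[
-\int_0^\infty e^{-\beta S^k(t)}\,dY^k_{T^k(t)}
=Y^k_0-\int_0^\infty\beta e^{-\beta S^k(t)}\,Y^k_{T^k(t)}\,dS^k(t).
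\]
There is no boundary term at infinity, because $S^k(t)\to\infty$ or $T^k(t)\to\infty$. Lemma \ref{lem:upper} with $\eta=0$ gives $\E Y^k_0=0$. The measure $\beta e^{-\beta S^k}dS^k$ has mass at most one, and taking left derivatives gives it an $\cH^k$-adapted density. By Fubini's theorem and \eqref{eq:W}, we may therefore replace $Y^k_{T^k(t)}$ by $W^k_t$ under the expectation. Finally, \eqref{eq:wait} and \eqref{eq:R} give $W^k\ge0$ on the support of $dS^k$.
\end{proof}

\section{Optimal Allocation among the Arms}\label{sec:opt}

The \emph{excursion intervals} of arm $k$ are the components of the open set $\mathbb{R}_+\setminus\overline{\cL^k}$, where the bar denotes closure. We say that $T^k$ \emph{right increases} at $t$ if $T^k(t')>T^k(t)$ for all $t'>t$.

\begin{definition}\label{def:policy}
A policy $\hat T$ is an \emph{index policy} if, almost surely, for all $k$ and $t$:
\begin{enumerate}[(i)]
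\item $\hat T^k$ right increases at $t$ only if $M^k_{\hat T^k(t)}=\max_j M^j_{\hat T^j(t)}$;
\item arm $k$ is operated exclusively within its excursion intervals, that is, $\hat T^k$ has right derivative $1$ at $t$ if $\hat T^k(t)\notin\overline{\cL^k}$.
\end{enumerate}
\end{definition}

If $\hat T^k$ eventually exceeds $u$, we say that arm $k$ \emph{leaves} $u$ at the last time $t$ with $\hat T^k(t)=u$. Since $\hat T^k$ right increases there, (i) gives
\begin{equation}\label{eq:leave}
M^k_u\ge M^j_{\hat T^j(t)}\quad\text{for all $j$, if arm $k$ leaves $u$ at time $t$.}
\end{equation}

\begin{theorem}[Bao, Cai and Wu, 2018, Theorem 4.1]\label{thm:main}
Every index policy $\hat T$ is optimal, and the optimal value is
\begin{equation}\label{eq:value}
V=\E\int_0^\infty\beta e^{-\beta t}\max_{1\le k\le d}\uM^k_{\hat T^k(t)}\,dt.
\end{equation}
\end{theorem}

\begin{proof}
Denote the expected discounted charge under a policy $T$ by
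\[
\uv(T)=\sum_{k=1}^d\E\int_0^\infty\beta e^{-\beta t}\uM^k_{T^k(t)}\,dT^k(t).
\]
It is finite by Lemma \ref{lem:lower}, because $t\ge T^k(t)$. Summing \eqref{eq:policy} over $k$ gives $v(T)\le\uv(T)$. Lemmas \ref{lem:greedy} and \ref{lem:even} below complete the chain
\[
v(T)\le\uv(T)\le\uv(\hat T)=v(\hat T)
\]
and identify $\uv(\hat T)$ with the right side of \eqref{eq:value}.
\end{proof}

\begin{lemma}\label{lem:greedy}
If $\hat T$ is an index policy, then $\uv(T)\le\uv(\hat T)$ for every policy $T$, and $\uv(\hat T)$ equals the right side of \eqref{eq:value}.
\end{lemma}

\begin{proof}
Fix a path and $t>0$, and put $\lambda(t)=\max_j\uM^j_{\hat T^j(t)}$. Arm $k$ leaves each $u<\hat T^k(t)$ before time $t$, so $M^k_u\ge\lambda(t)$ by \eqref{eq:leave}. Hence
\[
\uM^k_u\ge\lambda(t)\ \text{ for }u<\hat T^k(t),\qquad
\uM^k_u\le\lambda(t)\ \text{ for }u\ge\hat T^k(t).
\]
In particular $\lambda(t)$ is finite, as some $\hat T^k(t)$ is positive. With $C_T(t)=\sum_k\int_0^{T^k(t)}\uM^k_u\,du$, we obtain
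\[
C_T(t)-C_{\hat T}(t)\le\lambda(t)\sum_{k}\big(T^k(t)-\hat T^k(t)\big)=0.
\]
The first assertion follows, since $\uv(T)=\E\int_0^\infty\beta^2e^{-\beta t}C_T(t)\,dt$ by Fubini's theorem.

If $\hat T^k$ has a positive derivative at $t$, then arm $k$ leaves $u=\hat T^k(t)$ at time $t$. The bound $M^k_u\ge\lambda(t)$ then holds for this $u$ too, so $\uM^k_{\hat T^k(t)}=\lambda(t)$. Thus $\sum_k\uM^k_{\hat T^k(t)}\,d\hat T^k(t)=\lambda(t)\,dt$, which is the second assertion.
\end{proof}

\begin{remark}
If (ii) were imposed whenever $\hat T^k(t)\notin\cL^k$, the remaining equality $v(\hat T)=\uv(\hat T)$ would be immediate from \eqref{eq:R} and \eqref{eq:policy}. The argument below is needed only for the points added by the closure, where the surplus can be positive. For example, take an unrestricted arm with $X_u=I_{\{u\ge\xi\}}$ in its natural filtration, where $\xi$ is exponential. Then $\cL=[0,\xi)$ and $R_\xi>0$. We show that an arm can be kept waiting at such a point only if its surplus jumps from zero at a predictable time, and that such jumps do not occur. The latter fact is akin to the quasi-lower semicontinuity of the index from the left in Bank and K\"uchler (2007).
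\end{remark}

\begin{lemma}\label{lem:even}
If $\hat T$ is an index policy, then $v(\hat T)=\uv(\hat T)$.
\end{lemma}

\begin{proof}
Write $T=\hat T$ and fix $j\ne k$. By \eqref{eq:policy}, it suffices to show that almost surely $W^k_t=0$ for $dT^j$-almost every $t$.

\medskip
\noindent\textit{Step 1: a countable family of predictable times.} For positive rationals $r$ and $m$, let
\[
h_{r,m}=\sup\{u\le r:M^j_u<m\},\qquad
a_{r,m}=\inf\{t:T^j(t)\ge h_{r,m}\},
\]
with $\sup\emptyset=0$. The variable $h_{r,m}$ is measurable for $\cF^j_\infty\subset\cH^k_0$, and $T^j$ is continuous and $\cH^k$-adapted. So $a=a_{r,m}$ is $\cH^k$-predictable. The event $D=\{0<a<\infty,\ W^k_{a-}=0\}$ belongs to $\cH^k_{a-}$, and the jumps of $W^k$ are those of a uniformly integrable martingale (Section \ref{sec:clock}). The stopping theorem gives $\E[W^k_a;D]=0$. On $D$ we have $T^j(t)<T^j(a)$ for all $t<a$, so $W^k_a\ge0$ by \eqref{eq:wait} and \eqref{eq:R}. Hence, almost surely,
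\begin{equation}\label{eq:nojump}
\text{no time }a=a_{r,m}\in(0,\infty)\text{ satisfies }W^k_{a-}=0<W^k_a.
\end{equation}

\noindent\textit{Step 2: waiting with a positive surplus contradicts \eqref{eq:nojump}.} Fix a path outside the null sets above. By (ii), as in \eqref{eq:wait}, $T^k(t)\in\overline{\cL^k}\subset\cM^k$ on the support of $dT^j$. Consider a point $g\in\overline{\cL^k}$ with $R^k_g>0$. As $R^k$ is right-continuous and vanishes on $\cL^k$, we have $g\notin\cL^k$, and $g$ is the limit of a strictly increasing sequence $u_n\in\cL^k$. Therefore
\begin{equation}\label{eq:jump}
R^k_{g-}=0<R^k_g
\qquad\text{and}\qquad
\lim_n M^k_{u_n}=\inf_{u<g}M^k_u<M^k_g.
\end{equation}
Such points are jumps of $R^k$, so there are only countably many. It thus suffices to prove that $T^j$ is constant on each interval $\{t:T^k(t)=g\}$.

Suppose it is not. Let $a>0$ be the first time at which $T^k=g$, and take $b>a$ with $T^k(b)=g$ and $h:=T^j(a)<T^j(b)$. Choose rationals $r$ and $m$ with
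\[
h<r<T^j(b),\qquad \lim_nM^k_{u_n}<m<M^k_g.
\]
We apply \eqref{eq:leave} to each of the two arms.
\begin{itemize}
\item Arm $j$ leaves every $u\in[h,r]$ during $[a,b]$. Hence $M^j_u\ge M^k_g>m$ on $[h,r]$.
\item Arm $k$ leaves $u_n$ at a time $t_n<a$, and $t_n\uparrow a$. Hence $M^j_{T^j(t_n)}\le M^k_{u_n}<m$ for large $n$.
\end{itemize}
So $T^j(t_n)<h$ for large $n$, while $T^j(t_n)\to h$. It follows that $h=h_{r,m}$ and $a=a_{r,m}$. But \eqref{eq:jump} gives $W^k_{a-}=R^k_{g-}=0<W^k_a$, contradicting \eqref{eq:nojump}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The index theorem for RMAB processes rests on the two properties \eqref{eq:R} of the surplus: it is nonnegative wherever an arm may be left, and it vanishes at the lows of the index. Both follow from the definition of the index as a supremum, without knowing that any supremum is attained. Since the argument does not depend on the shape of the closed sets $\cM^k$, it covers integer time, semi-Markovian arms, continuous time and their mixtures at once.

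Like the theorem of Bao, Cai and Wu (2018), Theorem \ref{thm:main} asserts the optimality of any given index policy. The construction of such policies and the computation of the indices under restrictions are separate questions, which are not treated here.

\end{document}
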